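# Interaction Range and the Accuracy of Convex Half-Quadratic Edge Restoration

Claude

*Autonomous unpublished manuscript*

***Abstract*—The line variables of a half-quadratic criterion can be coupled without losing convexity. This paper determines how accurate the best such coupling can be, as a function of its range $R$. The test problem is to denoise, at a fixed Gaussian noise level, an $n\times n$ binary image made of one straight edge of golden-ratio slope and unknown position. For criteria built on nearest-neighbor differences, the smallest worst-case expected squared error is shown to be $n/R^3+\sqrt n$, up to a factor $O(\log^4 n)$. Decoupled line variables already give $O(n\log n)$, whereas a nonconvex coupling of range two gives $O(\log n)$. The lower bound of order $n/R^3$ holds for every convex Gibbsian energy with a bounded number of auxiliary variables per pixel. For fixed range, it extends to deconvolution and, if the energy is shift-invariant, to the denoising of any single smooth shape.**

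***Index Terms*—Convex regularization, edge-preserving restoration, Gibbs–Markov models, line processes, risk bounds.**

## I. INTRODUCTION

LINE processes were introduced to express that edges are organized into contours [2]. The half-quadratic (HQ) construction of Geman and Reynolds [3] gives up this information, since its line variables are decoupled. Idier [1] proved that, for a convex potential, their criterion is jointly convex after a change of variables, so that any convex coupling of the new variables can be added. He tried a nearest-neighbor coupling on a deconvolution problem and found that the error fell by less than 5%. Whether better convex couplings exist was left open.

Here we ask how well the *best* convex coupling of a given range can perform. Locality is not an obvious obstacle, because stiff local couplings between real variables can carry information over any distance. We therefore examine a very simple problem: denoising a binary straight edge on an $n\times n$ grid, when only its position is unknown. Its slope is the golden ratio, so that it follows no lattice direction. Let $\mathcal R^*(n,R)$ be the smallest worst-case expected squared error, summed over the pixels, among Idier's criteria with nearest-neighbor differences and couplings of range $R$. For a fixed noise level, large $n$ and $2\le R\le n$, we prove that

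$$\frac1C\Big(\frac n{R^3}+\sqrt n\Big)\le \mathcal R^*(n,R)\le C\Big(\frac n{R^3}+\sqrt n\Big)\log^4 n. \tag{1}$$

Total variation (TV), which corresponds to decoupled variables, achieves $O(n\log n)$ [4]. Hence a convex coupling of fixed range gains at most a logarithmic factor. Longer couplings gain the cube of their range, until saturation occurs near $R=n^{1/6}$. The lower bound of order $n/R^3$ does not use half-quadraticity. It holds for all convex Gibbsian energies with a bounded number of auxiliary variables per pixel.

The closest earlier results concern particular estimators. On axis-parallel edges, well-tuned TV has an error of order $\sqrt n$ up to logarithms, as shown by Chatterjee and Goswami [5] for the constrained form and by Zhang [6] for the penalized form. The simulations in [5] suggest order $n$ on a diagonal edge. Lower bounds at edges are also known for linear and median filters [7] and for nonlocal means [8]. Barriers for whole classes of convex penalties were obtained in [9], for regression with random designs. We know of no earlier bound that relates the error at an edge to the range of an arbitrary convex energy.

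Several tools are borrowed. Convex constraints on the auxiliary variables of the $l_1$ norm were studied in [10]. Our first lower bound is a linear-algebraic relative of the cut-and-paste arguments used for picture languages [11]. The upper bound combines local consistency relaxations [12], dyadic sketches in the manner of [13] and [14], and a dual vector of the kind used for one-dimensional TV in [15].

Section II sets up the problem. Sections III and IV establish the two lower bounds in (1), and Section V constructs the matching interactions. The longer proofs are gathered in the appendices.

## II. FRAMEWORK

### A. General Setting

Sites $p=(i,j)$ belong to $\mathcal S=\{1,\dots,n\}^2$, where $i$ is the column and $j$ the row. The data are $z=Hx^\circ+\sigma\xi$, where $\xi$ is a standard Gaussian vector, $\sigma>0$, and $H$ is a matrix of norm at most one. Denoising means $H=I$. The estimate $\hat x$ is the image part of a minimizer of

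$$K(x,a)=\|z-Hx\|^2+G(x,a),$$

where $a$ is a vector of auxiliary variables and $G$ does not depend on $z$. We assume that the minimum is finite and attained for every $z$, and that $\hat x$ is measurable. Let

$$\Phi(x)=\inf_a G(x,a),\qquad \mathcal R(x^\circ)=\mathbb E\|\hat x-x^\circ\|^2 .$$

We call $\mathcal R(x^\circ)$ the *risk*.

Suppose that at most $A$ real auxiliary variables are attached to each site. We say that $G$ is a *convex Gibbsian energy of range $R$* if $G=\sum_Q U_Q$, where $Q$ runs over the $R\times R$ squares and $U_Q$ is a convex function of the pixels and auxiliary variables in $Q$, with values in $(-\infty,+\infty]$. The potentials may vary with $Q$, $n$ and $\sigma$. This covers TV, total generalized variation [16], Condat's TV [17], and convex ridge regularizers with filters of bounded size [18].

Let $\mathcal C$ be the set of nearest-neighbor cliques, each attached to its left or lower site, and let $D$ be the forward difference operator on $\mathcal C$. Let $\phi$ be convex and even, with $\phi(\sqrt\cdot)$ concave and $\phi(u)=o(u^2)$ at infinity, and put $\psi(b)=\sup_u(\phi(u)-bu^2)$. Idier's energies read

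$$G(x,d)=\sum_{c\in\mathcal C}\psi^{-1}(d_c)(Dx)_c^2+\Upsilon(d),\qquad d\in[\phi(0),\infty)^{\mathcal C}, \tag{2}$$

where $\Upsilon$ is finite and convex, and $\infty\cdot0=0$. Every term is jointly convex [1, Th. 2]. We say that $\Upsilon$ has range $R\ge2$ if it is a sum of convex functions, each involving the variables attached to one $R\times R$ square. Then (2) is a convex Gibbsian energy of range $R$ with $A=2$.

### B. Test Images

Let $\theta=(\sqrt5-1)/2$, and call $t_p=j+\theta i$ the *height* of $p$. For integers $j$ and $i\ne0$,

$$|j+\theta i|>\frac1{3|i|}, \tag{3}$$

because $|j+\theta i|\,|j+\theta i-\sqrt5\,i|=|j^2-ij-i^2|\ge1$. Let $\mathcal E$ be the finite set of indicator images of $\{p:t_p>h\}$, for $0.7n\le h\le0.9n$. These edges cross every column. The quantity $\mathcal R^*(n,R)$ is the infimum of $\max_{\mathcal E}\mathcal R$, for $H=I$, over all $\phi$ and all $\Upsilon$ of range $R$.

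### C. An Averaging Inequality

Both lower bounds rest on one principle. If a convex criterion restores several edges accurately, then their average cannot be moved toward the noise for free.

Let $(x^s)_{s\in F}$ be a finite family of images with values in $[0,1]$. Suppose that they coincide outside a set $\Sigma$ of pixels and have risks at most $r^2<\infty$. Draw $s$ uniformly and independently of $\xi$, take $x^\circ=x^s$, and put $e=\hat x-x^s$. Write $\xi=\xi'+\xi''$, where $\xi'$ is the orthogonal projection of $\xi$ onto $H\mathbb R^\Sigma$. Let $\mathbb E'$ denote expectation given $\xi''$, and set

$$\rho^2=\mathbb E'\|e\|^2,\qquad \tilde x^s=\mathbb E'[\hat x\mid s],\qquad \bar x=\mathbb E'\hat x .$$

Note that $\mathbb E\rho^2\le r^2$.

*Lemma 1:* Let $\Phi$ be convex, and fix $\xi''$ with $\rho<\infty$. If $v$ is a square-integrable function of $\xi'$ such that

$$\mathbb E'\Phi(\bar x+v)\le\mathbb E'\Phi(\tilde x^s)+2\delta, \tag{4}$$

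then

$$\mathbb E'\langle\sigma\xi-He,Hv\rangle\le(\sigma+\tfrac12)|\Sigma|^{1/2}\rho+\delta. \tag{5}$$

*Proof:* The optimality of $\hat x$ gives

$$\Phi(\bar x+v)\ge\Phi(\hat x)+2\langle\sigma\xi-He,H(\bar x+v-\hat x)\rangle .$$

The minimum of $K$ is a finite convex function of $z$ with at most quadratic growth, so $\Phi(\hat x)$ is integrable. By Jensen's inequality, $\mathbb E'\Phi(\hat x)\ge\mathbb E'\Phi(\tilde x^s)$. The left side of (5) is thus at most

$$\delta+\mathbb E'\big\langle\sigma\xi-He,\;H(x^s-\mathbb E'x^s)+H(e-\mathbb E'e)\big\rangle .$$

The terms containing $\xi$ add up to $\sigma\mathbb E'\langle\xi',He\rangle\le\sigma|\Sigma|^{1/2}\rho$. For the others, use $\mathbb E'\langle He,H(e-\mathbb E'e)\rangle\ge0$ and $\mathbb E'\|x^s-\mathbb E'x^s\|^2\le|\Sigma|/4$. □

## III. CONVEX GIBBSIAN ENERGIES OF FINITE RANGE

### A. A General Lower Bound

In this section, $G$ is a convex Gibbsian energy of range $R$ with at most $A$ auxiliary variables per site. Put

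$$\ell=10(A+1)R,$$

and let $\gamma\ge0$ satisfy $\|Hv\|\ge\gamma\|v\|$ for every $v$ supported on an $\ell\times\ell$ square.

We say that the family $(x^s)$ *resolves* such a square $B$ if its pixels can be listed as $p_1,\dots,p_{\ell^2}$ so that, for each $k$, some member $x^{s_k}$ agrees on $B$ with the indicator of $\{p_k,\dots,p_{\ell^2}\}$.

*Proposition 1:* If the family of Section II-C resolves $M$ disjoint $\ell\times\ell$ squares contained in $\Sigma$, then

$$r\ge\frac{\gamma\sigma}{1+\sigma}\cdot\frac{M\ell^2}{16\,|F|\,|\Sigma|^{1/2}} .$$

*Proof:* See Appendix I. □

The mechanism is a dimension count. A resolved square admits $\ell^2$ independent edge patterns, but it communicates with the outside through only $O((A+1)R\ell)$ variables. A mixture of edges can therefore be reweighted inside the square without any change on its rim.

### B. Straight and Curved Edges

*Theorem 1:* If $n\ge10\ell$, then

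$$\max_{\mathcal E}\mathcal R\ \ge\ 10^{-5}\Big(\frac{\gamma\sigma}{1+\sigma}\Big)^2\frac n{\ell^3}.$$

*Proof:* Take the thresholds $h=0.7n+k/(3\ell)$ for $0\le k<6\ell^2$. Let $\Sigma$ consist of the $2\ell n$ pixels with heights in $(0.7n,\,0.7n+2\ell]$. Any $\ell$ consecutive columns contain an $\ell\times\ell$ square whose lowest height lies in $(0.7n,\,0.7n+1]$, and this square is contained in $\Sigma$. By (3), its heights are more than $1/(3\ell)$ apart, so it is resolved. Apply Proposition 1 with $M=\lfloor n/\ell\rfloor\ge n/(2\ell)$. □

*Remark 1:* For denoising, $\gamma=1$. Let $H$ be the full convolution with a fixed nonzero kernel of finite support. Then $\gamma>0$ can be chosen independently of $n$, since a product of nonzero polynomials is nonzero. Thus the worst-case risk is at least of order $n$ in deconvolution too, for the coupling tested in [1] and for any other convex coupling of fixed range.

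For shift-invariant energies, the bound holds image by image, even if the potentials are tuned to that image.

*Corollary 1:* Let $H=I$, let the grid be periodic, and let $G$ be shift-invariant. Let $\Omega$ be a nonempty domain with $C^1$ boundary whose closure lies in $(0,1)^2$, and let $x^\Omega$ be the indicator image of $n\Omega$. Then $\mathcal R(x^\Omega)\ge n/C$ for $n\ge C$, where $C$ depends only on $\Omega$, $A$, $R$ and $\sigma$.

*Proof:* Proposition 1 holds on the periodic grid with the same proof. Choose a finite set $F\subset\mathbb Z^2$ whose heights come within $1/(20\ell)$ of every point of $[-3\ell,3\ell]$. The translates of $x^\Omega$ by the vectors of $F$ all have the same risk. Put $\varrho=2\ell+\max_{s\in F}\|s\|$, and let $\Sigma$ be the set of the $O(n)$ pixels within distance $\varrho$ of $n\partial\Omega$.

At a point of $\overline\Omega$ of minimal height, the boundary has slope $-\theta$ and $\Omega$ lies above it. Hence a fixed arc $\Gamma\subset\partial\Omega$ has the following property for large $n$. Within distance $\varrho$ of any $o\in n\Gamma$, the set $n\Omega$ contains $\{t>t_o+1/(20\ell)\}$ and misses $\{t<t_o-1/(20\ell)\}$.

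Let $B$ be an $\ell\times\ell$ square whose convex hull contains $o$. For $p\in B$, pick $s\in F$ such that $t_o+t_s$ is within $1/(20\ell)$ of $t_p-1/(6\ell)$. By (3), the translate by $s$ agrees on $B$ with the indicator of $\{t\ge t_p\}$. So $B$ is resolved. The number of disjoint squares of this kind is of order $n$, and Proposition 1 applies. □

## IV. CONVEX LINE PROCESSES OF UNLIMITED RANGE

A second obstruction comes from half-quadraticity itself. Only squared differences enter the energy, so a centered random perturbation of size $\tau$ can be paid for by a contrast reduction of order $\tau^2$.

*Theorem 2:* Let $H=I$ and $n\ge30$. Suppose that $\Phi$ is convex and reads

$$\Phi(x)=\inf_{b\in[0,\infty]^{\mathcal C}}\Big(\sum_{c}b_c(Dx)_c^2+\Psi(b)\Big) \tag{6}$$

for some function $\Psi$, as is the case for every energy (2). Then

$$\max_{\mathcal E}\mathcal R\ \ge\ \Big(\frac{\sigma}{90(1+\sigma)}\Big)^2\sqrt n .$$

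*Proof:* See Appendix II. □

Theorems 1 and 2 give the lower bound in (1). When $R>n/300$, Theorem 2 alone suffices.

*Remark 2:* Convexity cannot be dropped from either theorem. Number the images of $\mathcal E$ by $s=1,2,\dots$. Let $b^s_c=s\delta$ on the cliques cut by edge $s$, and $b^s_c=s/\delta$ elsewhere. For small $\delta$, each $b_c^s$ determines $s$, so constraints on $2\times2$ squares can force $b$ to be one of the $b^s$. Let $\Psi$ be zero on these vectors and infinite elsewhere. As $\delta\to0$, the estimate converges almost surely, with $\|\hat x\|\le\|z\|$, to the least-squares fit by a two-level image with one of these edges. The error of that fit lies in one of at most $n^2$ subspaces of dimension at most three. Its risk is therefore $O(\sigma^2\log n)$.

## V. INTERACTIONS THAT ATTAIN THE BOUNDS

*Theorem 3:* Let $H=I$. There is a constant $C$, depending only on $\sigma$, with the following property. For $n\ge C$ and $2\le R\le n$, there exist $\lambda>0$ and a finite convex $\Upsilon$ of range $R$ such that the energy (2) with $\phi=2\lambda|\cdot|$ satisfies

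$$\max_{\mathcal E}\mathcal R\le C\big(n/R^3+\sqrt n\big)\log^4n .$$

*Proof:* The construction is given below, and its risk is bounded in Appendix IV. □

The idea is to let the line variables carry, at a tiny amplitude, a code for the position of the edge. Local mixtures of edges must then have the same average code. The code is chosen so that such mixtures nearly coincide whenever they are concentrated near one edge.

From now on, $n$ is large and $C$ denotes constants that depend at most on $\sigma$. We may assume that $R\le n^{1/6}$. We also assume that $R^2\ge C_0\log n$ for a large absolute constant $C_0$, smaller ranges being treated in Appendix IV.

### A. Construction

Number the sites of $\{1,\dots,n\}\times\mathbb Z$ by consecutive integers $\pi(p)$, called *ranks*, in order of increasing height. Then

$$\pi(i,j+1)-\pi(i,j)=n,\qquad 0<\pi(i+1,j)-\pi(i,j)<n. \tag{7}$$

We have $\mathcal E=\{x^s:s\in\mathcal I\}$, where $x^s_p=\mathbf 1[s\le\pi(p)]$ and $\mathcal I$ is an integer interval. Every integer within $n^2/20$ of $\mathcal I$ is the rank of a pixel of $\mathcal S$.

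Let $T=\lfloor R/4\rfloor$, and split $\{1,\dots,n\}$ into intervals of lengths between $T$ and $2T$. A *tile* is a product of two such intervals. A *window* is a $2\times2$ block of adjacent tiles, so it fits in an $R\times R$ square. Define $\Delta=2^L$ and $k$ by

$$\frac{100n}T\le\Delta<\frac{200n}T,\qquad k=\Big\lfloor\frac{T^2}{100(L+1)}\Big\rfloor .$$

The choice of $C_0$ makes $k$ larger than any required constant, and

$$\Delta/k\le Cn\log n/R^3 . \tag{8}$$

Each tile *stores* the following binary functions of $s$:

1. $x^s_p$, for one pixel $p$ of the tile;
2. $\mathbf 1[s<m]$, for each multiple $m$ of $\Delta$ within $nT$ of the rank of a pixel of the tile;
3. $\mathbf 1[\lfloor s/2^l\rfloor\equiv i \bmod k]$, for $0\le l\le L$ and $0\le i<k$.

The ranks in a tile span at most $4nT$, so there are at most $0.07T^2+2\le\lfloor T/2\rfloor^2$ functions. Assign them to the bottom cliques of disjoint $2\times2$ squares of the tile. This defines $\kappa^s\in\{0,1\}^{\mathcal C}$, equal to zero on unassigned cliques. Put

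$$\eta^s=Dx^s+\delta\kappa^s,\qquad\delta=n^{-4}.$$

For a window $Q$, let $\Lambda_Q$ be the convex hull of the restrictions $\eta^s|_Q$ to the cliques inside $Q$. We take

$$\Upsilon(d)=\sum_cd_c+\beta\sum_Q\operatorname{dist}\big(d|_Q/\lambda,\ \Lambda_Q\big), \tag{9}$$

$$\lambda=C_1\big(n/R^3+\sqrt n\big)^{1/2}\log n, \tag{10}$$

where $C_1$ depends only on $\sigma$ and $\beta$ is sufficiently large. This $\Upsilon$ is finite, convex and of range $R$.

### B. Local Mixtures Are Nearly Global

Fix $x^\circ=x^{s^\circ}\in\mathcal E$, and define

$$w_p=\big\lceil|\pi(p)-s^\circ+\tfrac12|\big\rceil^{-1/2},\qquad\|y\|_w=\sum_pw_p|y_p| .$$

Each of the values $1,\,2^{-1/2},\,3^{-1/2},\dots$ occurs at most once on each side of the edge. Moreover, $\|y-x^\circ\|_w$ is affine in $y\in[0,1]^{\mathcal S}$. Hence, for every probability $\mu$ on $\mathcal I$,

$$\int|s-s^\circ|^{1/2}d\mu\le\Big\|\int x^sd\mu-x^\circ\Big\|_w . \tag{11}$$

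*Lemma 2:* Suppose that $\eta|_Q\in\Lambda_Q$ for every window $Q$. Then $\eta=Dy+\delta\kappa$, where $\kappa\in[0,1]^{\mathcal C}$ and $y$ agrees on each window with a convex combination of images of $\mathcal E$. Furthermore, there is $\bar y$ in the convex hull of $\mathcal E$ such that

$$\|\bar y-x^\circ\|_w\le2\|y-x^\circ\|_w,\qquad\|y-\bar y\|_1\le C\sqrt{\Delta/k}\;\|y-x^\circ\|_w .$$

*Proof:* See Appendix III. □

## VI. CONCLUSION

On a straight edge of golden-ratio slope, the best convex HQ criterion of range $R$ with nearest-neighbor differences has risk $n/R^3+\sqrt n$, up to logarithms. The first term is the price of combining convexity with locality, and it applies to all convex Gibbsian energies with a bounded number of auxiliary variables per pixel. The second is the price of combining convexity with half-quadraticity. In particular, no redesign of the local convex potentials of [1] can improve the exponent of $n$.

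The scope of these results is limited in three ways. The lower bounds leave room for gains by constant factors, which may matter in practice. They concern minimizers, and say nothing about posterior means. Finally, the interactions (9) are inhomogeneous and use the known slope: they show that (1) is sharp, and are not proposed as a practical method. We do not know whether one criterion can attain (1) for all slopes at once.

## APPENDIX I
## PROOF OF PROPOSITION 1

We first recall a classical type of estimate for sections of the cube.

*Lemma 3:* Let $\mathcal V$ be a subspace of $\mathbb R^N$, let $P=\mathcal V\cap[-1,1]^N$, and let $g$ be standard Gaussian. Then $\mathbb E\max_{\nu\in P}\langle g,\nu\rangle\ge\frac12\dim\mathcal V$.

*Proof:* Let $\hat\nu$ be the projection of $g$ onto $P$. Since $0\in P$, we have $\|\hat\nu\|^2\le\langle g,\hat\nu\rangle$. Almost everywhere, the divergence of the projection onto a polytope is the dimension of the smallest face containing the projected point (cf. [19]). At most $\|\hat\nu\|^2$ coordinates of $\hat\nu$ equal $\pm1$, so this dimension is at least $\dim\mathcal V-\|\hat\nu\|^2$. Gaussian integration by parts then gives $\mathbb E\langle g,\hat\nu\rangle\ge\dim\mathcal V-\mathbb E\langle g,\hat\nu\rangle$. □

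We may assume that $\gamma>0$. Fix $\xi''$ with $\rho\le r$, and fix $\delta>0$. Choose configurations $\omega^s=(\tilde x^s,a^s)$ with $G(\omega^s)\le\Phi(\tilde x^s)+2\delta$, and let $\bar\omega$ be their average.

Let $B$ be one of the resolved squares. Its *rim*, formed by its $R$ outer layers, carries at most $4(A+1)R\ell=0.4\ell^2$ variables. Let $\mathcal V_B$ be the space of those $\nu\in\mathbb R^{\ell^2}$ for which $\sum_k\nu_k=0$ and $\sum_k\nu_k\omega^{s_k}$ vanishes on the rim. Then $\dim\mathcal V_B\ge\ell^2/2$.

The image $\mathbf 1_B\sum_k\nu_kx^{s_k}$ takes the value $\nu_1+\dots+\nu_k$ at $p_k$, so its norm is at least $\|\nu\|/2$. Thus the map $W_B\nu=H(\mathbf 1_B\sum_k\nu_kx^{s_k})$ satisfies $\|W_B\nu\|\ge\gamma\|\nu\|/2$. Let $\nu^B$ maximize $\langle\xi',W_B\nu\rangle$ over $\mathcal V_B\cap[-1,1]^{\ell^2}$. It is almost surely unique and odd in $\xi'$, so $\mathbb E'\nu^B=0$.

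The vector $W_B^{\rm t}\xi'$ has covariance $W_B^{\rm t}W_B\ge\gamma^2I/4$. It is therefore distributed as $\gamma g/2$ plus an independent centered vector. Jensen's inequality and Lemma 3 yield

$$\mathbb E'\langle\xi',W_B\nu^B\rangle\ge\gamma\ell^2/8. \tag{12}$$

Now paste the perturbations together:

$$\omega=\bar\omega+\frac1{|F|}\sum_B\mathbf 1_B\sum_k\nu^B_k\,\omega^{s_k},$$

where the indices $s_k$ depend on $B$. Consider an $R\times R$ square $Q$.

- If $Q$ lies in some $B$, then $\omega|_Q$ is a convex combination of the $\omega^s|_Q$. The weights are $(1+\nu_k^B)/|F|$ for $s=s_k$, and $1/|F|$ otherwise.
- If not, $Q$ meets the squares $B$ only in their rims, and $\omega|_Q=\bar\omega|_Q$.

In both cases, convexity and $\mathbb E'\nu^B=0$ give $\mathbb E'U_Q(\omega)\le\mathbb E'U_Q(\omega^s)$. Summing over $Q$ shows that the image part $\bar x+v$ of $\omega$ satisfies (4).

Split $v=v^0+v^1$ according to $\tilde x^s=x^s+(\tilde x^s-x^s)$. Both parts are supported on $\Sigma$, and we have $\|v^0\|\le|\Sigma|^{1/2}$ and $\|v^1\|\le\rho$. By (12),

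$$\mathbb E'\langle\xi,Hv^0\rangle\ge\Theta,\qquad\text{where }\Theta=\frac{\gamma M\ell^2}{8|F|}.$$

Also, $|\mathbb E'\langle\xi,Hv^1\rangle|\le|\Sigma|^{1/2}\rho$ and $|\mathbb E'\langle He,Hv\rangle|\le\rho(|\Sigma|^{1/2}+\rho)$. Inserting these bounds in (5) and letting $\delta\to0$, we get

$$\sigma\Theta\le(2\sigma+\tfrac32)|\Sigma|^{1/2}\rho+\rho^2 .$$

If $\rho\le|\Sigma|^{1/2}/2$, this gives $\rho\ge\sigma\Theta/\big(2(1+\sigma)|\Sigma|^{1/2}\big)$. Otherwise the same bound holds because $\Theta\le|\Sigma|$. Since $r\ge\rho$, the proof is complete.

## APPENDIX II
## PROOF OF THEOREM 2

Let $r^2=\max_{\mathcal E}\mathcal R$. Apply Section II-C to the thresholds $h=0.7n+k/10$, $0\le k<30$, with $\Sigma$ the set of the $3n$ pixels of heights in $(0.7n,\,0.7n+3]$. Write $\bar x=\bar x^0+\bar e$, where $\bar x^0=\mathbb E'x^s$ and $\bar e=\mathbb E'e$. Then $\|\bar x^0\|\le n$ and $\|\bar e\|\le\rho$.

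Each column has one pixel with height in $(0.7n+1,\,0.7n+2]$. At least six thresholds separate this pixel from each of its neighbors, so $(D\bar x^0)_c\ge1/5$ on the adjacent cliques. Call the pixel *good* if $|\bar e|\le1/20$ there and at its neighbors. Then $(D\bar x)_c\ge1/10$ on the adjacent cliques. At most $400\rho^2$ pixels have $|\bar e|>1/20$, and each of them affects at most three columns. Hence there are at least $n-1200\rho^2$ good pixels. They are determined by $\xi''$.

Let $\tau=n^{-1/4}/15$ and $\alpha=200\tau^2\le1$. Put $v=v^0-\alpha\bar x$, where $v^0_p=\tau\xi_p$ at good pixels and $v_p^0=0$ elsewhere. For every clique,

$$\mathbb E'\big(D(\bar x+v)\big)_c^2=(1-\alpha)^2(D\bar x)_c^2+\mathbb E'(Dv^0)_c^2\le\big((1-\alpha)^2+\alpha\big)(D\bar x)_c^2\le(D\bar x)_c^2 .$$

By (6) and convexity, $\mathbb E'\Phi(\bar x+v)\le\Phi(\bar x)\le\mathbb E'\Phi(\tilde x^s)$. So (5) holds with $\delta=0$. Its left side is at least

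$$\sigma\tau(n-1200\rho^2)-\tau\sqrt n\,\rho-\alpha\sigma\langle\xi'',\bar x^0\rangle-\alpha\sigma\|\xi''\|\rho-\alpha n\rho .$$

Integrate over $\xi''$. Since $\bar x^0$ is deterministic and $\mathbb E\|\xi''\|^2\le n^2$, we obtain

$$\sigma\tau(n-1200r^2)\le\Big[\big(\tau+\sqrt3(\sigma+\tfrac12)\big)\sqrt n+\alpha(1+\sigma)n\Big]r\le3(1+\sigma)\sqrt n\,r .$$

If $r^2\le n/2400$, this gives $r\ge\sigma n^{1/4}/(90(1+\sigma))$. Otherwise the conclusion is immediate.

## APPENDIX III
## PROOF OF LEMMA 2

*Decoding.* For each window, choose a probability $\mu_Q$ on $\mathcal I$ with $\eta|_Q=\int\eta^s|_Q\,d\mu_Q$. The circulation of $Dx^s$ around a $2\times2$ square is zero. The circulations of $\eta$ in a tile therefore determine the $\mu_Q$-means of the functions stored there, and these means are the same for all windows $Q$ containing the tile. Subtracting the code gives the mean of $Dx^s$ on the tile, and the function of type 1 then gives the mean of $x^s$. Thus the local definitions $y=\int x^sd\mu_Q$ on $Q$ are compatible, and $\eta=Dy+\delta\kappa$ as claimed.

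A function of type 2 or 3 has the same mean in all tiles that store it. Indeed, adjacent tiles share a window, so it suffices that these tiles form a connected set. This is clear for type 3. For type 2, either $\mathbf 1[s<m]$ is constant on $\mathcal I$, or $m\in\mathcal I$ and the pixels with rank within $nT$ of $m$ form a connected band by (7).

*A global mixture.* A *cell of level $l$* is an integer interval $[i2^l,(i+1)2^l)$. Cells of level $L$ are called *top cells*. Let $Z$ be the union of the top cells that meet $[s^\circ-k\Delta/8,\,s^\circ+k\Delta/8]$. The endpoints of these cells are within $k\Delta/4\le nT$ of $s^\circ$, and

$$\Delta\le8|s-s^\circ|/k\qquad\text{for }s\notin Z. \tag{13}$$

Let $\mu^\circ$ be the measure of a window containing the pixel of rank $s^\circ$. Define $\bar\mu=\mu^\circ$ on $Z$. On any other top cell $J$ that meets $\mathcal I$, let $\bar\mu$ be the restriction of $\mu_Q$, for some window $Q$ containing a pixel with rank in $J$.

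In all cases, the window used for $J$ stores the functions of type 2 at both ends of $J$. By telescoping, $\bar\mu$ is a probability on $\mathcal I$ that gives these functions their common means. Let $\bar y=\int x^sd\bar\mu$. If $p\in Q$ has rank $m$ in the top cell $J$, then

$$\mu_Q(J)=\bar\mu(J),\qquad y_p-\bar y_p=(\mu_Q-\bar\mu)\{s\in J:s\le m\}. \tag{14}$$

Put $\tilde w_p=w_p+\Delta^{-1/2}$. Any set of $N\le2\Delta$ pixels has total weight $\tilde w$ at most $6\sqrt N$. We shall show that, with an absolute constant $C$,

$$\sum_p\tilde w_p|y_p-\bar y_p|\le Ck^{-1/2}\int|s-s^\circ|^{1/2}d\bar\mu. \tag{15}$$

By (11), the right side is at most $Ck^{-1/2}\|\bar y-x^\circ\|_w$. For large $k$, this gives $\|y-\bar y\|_w\le\frac12\|\bar y-x^\circ\|_w$, whence the first inequality of the lemma. The second then follows from $\tilde w_p\ge\Delta^{-1/2}$.

*Ranks outside $Z$.* By (14), $|y_p-\bar y_p|\le\bar\mu(J)$. The pixels with ranks in $J$ thus contribute at most $6\sqrt\Delta\,\bar\mu(J)$. By (13), the sum of these terms is bounded by the right side of (15).

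*Ranks in $Z$.* For a cell $E$ of level $l\le L$, let $E^*$ be the union of its translates by nonzero multiples of $k2^l$. The functions of type 3 give, for every window $Q$,

$$\mu_Q(E)\le\mu_Q(E\cup E^*)=\mu^\circ(E)+\mu^\circ(E^*). \tag{16}$$

Let $p\in Q$ have rank $m\in J\subset Z$. Let $l(m)\le L$ be the least $l\ge0$ with $|m-s^\circ|\le k2^l/4$, and let $E_m$ be the cell of that level containing $m$. Bisect $J$ repeatedly, each time splitting the part that contains $m$, until $E_m$ is reached. This yields a partition $\mathcal P_m$ of $J$ into cells.

The measures $\mu_Q$ and $\mu^\circ$ give $J$ the same mass. By (16), they differ by at most $\sum_{E\in\mathcal P_m}\mu^\circ(E^*)$ on any union of cells of $\mathcal P_m$. The set in (14) lies between two such unions that differ by $E_m$, and it is itself such a union if $l(m)=0$. Therefore

$$|y_p-\bar y_p|\le\sum_{E\in\mathcal P_m}\mu^\circ(E^*)+\mathbf 1[l(m)>0]\,\mu^\circ(E_m). \tag{17}$$

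Fix $s$ and a level $l$, and count the ranks $m$ for which $s$ contributes to (17) through a cell of that level. We use $k\ge24$.

- Suppose that $s\in E^*$, with $E\in\mathcal P_m$ of level $l$. Then $E$ and $m$ lie in one cell of level $l+1$, so all of $E$ is within $k2^l/3$ of $s^\circ$. Hence $E$ is determined by $s$ and $l$, there are at most $2^{l+1}$ choices of $m$, and $|s-s^\circ|\ge k2^l/2$.
- Suppose that $s\in E_m$, with $l(m)=l>0$. There are at most $2^l$ choices of $m$. Since $|m-s^\circ|>k2^l/8$, we have $|s-s^\circ|\ge k2^l/12$.

Multiply (17) by $\tilde w_p$ and sum over the pixels with ranks in $Z$. The coefficient of $\mu^\circ(\{s\})$ is at most

$$C\sum_{l\le L,\ 2^l\le12|s-s^\circ|/k}2^{l/2}\ \le\ C\min\big(\Delta,\ |s-s^\circ|/k\big)^{1/2}.$$

On $Z$, we have $\mu^\circ=\bar\mu$. Off $Z$, we use the bound $C\sqrt\Delta$, the equality $\mu^\circ(Z^{\rm c})=\bar\mu(Z^{\rm c})$, and (13). This proves (15).

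## APPENDIX IV
## PROOF OF THEOREM 3

We use two results of Hütter and Rigollet.

- Every column of the pseudoinverse $D^\dagger$ has norm at most $C\sqrt{\log n}$ [4, Prop. 4].
- Suitably tuned TV denoising satisfies $\|\hat x-x^\circ\|^2\le C(1+\|Dx^\circ\|_1)\log n$ with probability at least $1-n^{-10}$ [4, Cor. 5].

For any energy (2), minimizing over $x$ at fixed $d$ applies a linear contraction to $z$, so $\|\hat x\|\le\|z\|$. Events of probability $n^{-10}$ thus contribute $O(1)$ to the risk. Since $\|Dx^\circ\|_1\le2n$ on $\mathcal E$, the decoupled choice $\Upsilon(d)=\sum_cd_c$ has risk $O(n\log n)$. This settles the case $R^2<C_0\log n$.

For larger $R$, use (9) and (10). Here $\psi^{-1}(d)=\lambda^2/d$. With $d=\lambda\eta$, the criterion for $\beta=\infty$ reads

$$\|z-x\|^2+2\lambda\sum_cf\big((Dx)_c,\eta_c\big),\qquad f(u,\eta)=\frac{u^2}{2\eta}+\frac\eta2=u+\frac{(u-\eta)^2}{2\eta},$$

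subject to $\eta|_Q\in\Lambda_Q$ for all $Q$. The criteria are lower semicontinuous and coercive, and they increase with $\beta$. As $\beta\to\infty$, their estimates therefore converge to the unique constrained estimate. The risks converge too, by domination. Since $\mathcal E$ is finite, it suffices to treat $\beta=\infty$.

Let $(\hat x,\eta)$ be a minimizer, and put $u=D\hat x$ and $e=\hat x-x^\circ$. Take $y$ and $\bar y$ from Lemma 2. Note that $0\le Dy\le\eta$, and that $y=x^\circ$ on the top and bottom rows. Call a clique *cut* if $(Dx^\circ)_c=1$, and write $\sum'$ for sums over uncut cliques. By (7), exactly one clique is cut in each column, and at most one between two adjacent columns. The lowest $n/25$ rows lie below the edge and the highest $n/25$ rows lie above it.

*Step 1: a dual vector.* We construct $q=1-\varepsilon$, with $\varepsilon\in[0,1]^{\mathcal C}$ equal to zero on cut cliques, such that

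$$\varepsilon_c\ge\frac1{3\sqrt n}\ \text{ on uncut cliques},\qquad\|D^{\rm t}q\|\le C\log n,\qquad\|y-x^\circ\|_w\le3{\sum}'\varepsilon_c\eta_c. \tag{18}$$

Let $p_1,\dots,p_N$ be the pixels of a column on one side of the edge, listed from the edge outward, and let $W=\sum_jw_{p_j}$. By (7), $(j-1)n<w_{p_j}^{-2}\le jn$, so $1/5\le W\le3$. On the clique $\{p_j,p_{j+1}\}$, set

$$\varepsilon_c=(w_{p_1}+\dots+w_{p_j})/W\ge1/(3\sqrt n).$$

The vertical part of $D^{\rm t}q$ equals $\pm w_{p_j}/W$ at $p_j$, so its squared norm is at most $25\sum_pw_p^2\le C\log n$. Summation by parts along the half-column gives $\sum_jw_{p_j}|y_{p_j}-x^\circ_{p_j}|=W\sum_c\varepsilon_c(Dy)_c$. This proves the last assertion in (18).

On a row without a cut clique, set $\varepsilon_c=1$. Any other row is split by the edge into two parts. In a part with $N$ pixels, set $\varepsilon_c=\sqrt{j/N}$ on the $j$th clique from the edge. This part contributes

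$$\frac1N\sum_{j=1}^N\big(\sqrt j-\sqrt{j-1}\big)^2\le\frac{1+\log n}N$$

to the squared norm of the horizontal part of $D^{\rm t}q$. Each length $N$ occurs at most once on each side of the edge, so the total is at most $C\log^2n$. This proves (18).

*Step 2: the noise.* Let $\Pi$ be the orthogonal projector onto the images that are constant on each side of the edge. Put $\zeta=\xi-\Pi\xi$ and $g=(D^\dagger)^{\rm t}\zeta$, so that $\zeta=D^{\rm t}g$. By Gaussian tail bounds, with probability at least $1-n^{-10}$,

$$\|\Pi\xi\|+\|\zeta\|_\infty\le C\sqrt{\log n},\qquad\|g\|_\infty\le C\log n,$$

$$|\langle\zeta,x^s-x^\circ\rangle|\le C\sqrt{|s-s^\circ|\log n}\qquad\text{for all }s\in\mathcal I .$$

We work on this event. Splitting $y-x^\circ$ at $\bar y$, and using (11) and Lemma 2, we get

$$\langle\zeta,y-x^\circ\rangle\le C\sqrt{\log n}\,\big(1+\sqrt{\Delta/k}\big)\|y-x^\circ\|_w. \tag{19}$$

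Next let $h=\hat x-y$ and $V=\sum'|(Dh)_c|$. Let $V_i$ be the part of $V$ due to the vertical cliques of column $i$. On each side of the edge, some full row has variation at most $CV/n$. Subtract from $h$, on each side, one of its values in that row, and call the result $h'$. Then $|h'_p|\le V_i+CV/n$ throughout column $i$. Each column meets at most three cut cliques, so $\|Dh'\|_1\le CV$. Since $\langle\zeta,h\rangle=\langle\zeta,h'\rangle=\langle g,Dh'\rangle$ and $|\eta_c-(Dy)_c|\le\delta$,

$$\langle\zeta,\hat x-y\rangle\le C\log n\,{\sum}'|u_c-\eta_c|+1. \tag{20}$$

Add (19) and (20), and use (8), (10) and (18). If $C_1$ is large enough,

$$\sigma\langle\xi,e\rangle\le C\sqrt{\log n}\,\|e\|+\lambda{\sum}'\Big(\frac{\sqrt{\varepsilon_c}}5|u_c-\eta_c|+\frac{\varepsilon_c\eta_c}4\Big)+\sigma. \tag{21}$$

*Step 3: comparison with the true image.* The pair $(x^\circ,\eta^{s^\circ})$ is feasible, and its penalty is at most $2\lambda\langle q,Dx^\circ\rangle+2$. Also, $\langle q,Dx^\circ\rangle=\langle q,u\rangle-\langle D^{\rm t}q,e\rangle$, and $f(u_c,\eta_c)\ge u_c=q_cu_c$ on cut cliques. Minimality therefore gives

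$$\tfrac12\|e\|^2+\lambda{\sum}'\big(f(u_c,\eta_c)-q_cu_c\big)\le\sigma\langle\xi,e\rangle+\lambda\|D^{\rm t}q\|\,\|e\|+1. \tag{22}$$

For scalars $\eta>0$ and $0\le\varepsilon\le1$,

$$f(u,\eta)-(1-\varepsilon)u-\frac{\sqrt\varepsilon}5|u-\eta|\ \ge\ \varepsilon\eta+\frac{(u-\eta)^2}{2\eta}-\frac{6\sqrt\varepsilon}5|u-\eta|\ \ge\ \frac7{25}\,\varepsilon\eta .$$

If $\eta_c=0$, then $u_c=0$ and the corresponding terms vanish. Hence the sum in (22) absorbs the sum in (21). By (18), we are left with

$$\tfrac12\|e\|^2\le C\lambda\log n\,\|e\|+C .$$

Thus $\|e\|^2\le C\lambda^2\log^2n$, which by (10) is the announced bound.
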